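# Optimal Merging of Conformal Prediction Sets via Fractional α-Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal predictors can be combined by selection, by Bonferroni allocation, by majority vote, or by any other rule that is valid under arbitrary dependence. The best rule depends on the unknown distribution. We construct a single randomized prediction set, computed by a linear program, that has finite-sample coverage $1-\alpha$ and, given the calibration sample, expected size no larger than that of *every* such rule of level $\beta$. No regularity of the scores or the distribution is assumed. For $K$ scores and $n$ calibration points the level $\beta$ is explicit, and with ample unlabeled covariates $\alpha-\beta\le(1+o(1))\sqrt{2\alpha K/n}$. This level is asymptotically the best possible for small $\alpha$, including the constant, whatever the relative growth of $K$ and $n$. The analysis also determines the worst-case coverage of confidence-level allocation (COLA) and corrects the rate previously stated for it. COLA's own optimization problem is shown to be NP-hard to approximate, although its candidates are among the rules that the linear program matches.

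## 1 Introduction

Split conformal prediction turns a fixed nonconformity score into prediction sets with guaranteed coverage (Vovk et al., 2005). Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. from an unknown law $P$. We observe the hold-out data $\mathcal D=\{Z_i\}_{i=1}^n$ and want a small set that contains $Y_{n+1}$ with probability at least $1-\alpha$. Suppose that $K$ scores $S_1,\dots,S_K$ are available, and put $N=n+1$. Each score gives a rank and a nested family of sets,
$$
R_k(x,y)=1+\#\{i\le n:S_k(Z_i)\ge S_k(x,y)\},\qquad \widehat C_{k,j}(x)=\{y:R_k(x,y)>j\}.
$$
Here $R_k/N$ is the conformal p-value, and $\widehat C_{k,j}$ is the conformal set of miscoverage level $j/N$, for $0\le j\le N$.

How should these $K$ families be combined? The COLA method of Xu et al. (2025) divides the budget $\alpha$ among the scores and intersects the resulting sets. Its basic version, COLA-e, solves
$$
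\min\Big\{\frac1n\sum_{i=1}^n\Big|\bigcap_{k=1}^K\widehat C_{k,j_k}(X_i)\Big|\ :\ j_k\in\mathbb Z_{\ge0},\ \sum_kj_k\le\alpha N\Big\}.\tag{1}
$$

Three questions remain. First, intersection is only one of infinitely many valid merging rules, and it can be much worse than the best one. Second, exhaustive search in (1) is exponential in $K$, and Xu et al. leave efficient global optimization open. Third, choosing a rule with the calibration data costs coverage, and the true cost has not been determined.

We answer all three by allowing *fractional* allocations. Each set $\widehat C_{k,j}$ receives a weight $w_{kj}\ge0$ and consumes $w_{kj}\,j/N$ of the budget. A label is discarded with probability equal to the total weight of the sets that miss it, capped at one. This turns (1) into a linear program whose solution is itself a prediction rule, so no rounding is needed. The statistical cost of the optimization is governed by one function:
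$$
\Delta(\beta)=\beta t,\qquad\text{where }t>0\text{ solves }\quad e^t-1-t=\frac K{\beta N}.\tag{2}
$$

Our results are the following.

- Choosing any level-$\beta$ merging rule after seeing $\mathcal D$ gives miscoverage at most $\beta+\Delta(\beta)$, for all $n$ and $K$ (Theorem 1).
- A polynomial-time procedure, FRAC (FRactional Allocation of Confidence), has finite-sample coverage and is at least as small in expectation as the best level-$\beta$ rule. The size inequality has no remainder term and no regularity conditions. Interval inputs give an interval output (Theorem 2).
- The cost $\Delta(\beta)$ is asymptotically sharp. COLA-e incurs it, and so does any procedure that matches the best allocation (Theorem 4).
- Problem (1) is NP-hard to approximate, even for residual scores. Matching the best intersection under its true joint coverage is at least as hard as agnostically learning conjunctions (Theorem 5).

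### 1.1 Related Work

Yang and Kuchibhotla (2025), Liang et al. (2024), Hegazy et al. (2025) and Wu et al. (2026) select one predictor from a library. The closest work is Xu et al. (2025), whose benchmark is the best Bonferroni allocation. Li et al. (2026) improve Bonferroni intersections by sequential calibration and prove an oracle inequality within that family. Their sets are still intersections, so their benchmark is not comparable with ours; see Example 1 and Theorem 5(2).

Gasparin and Ramdas (2024) merge sets by majority vote and by a vote with a uniform random threshold, using the randomized Markov inequality of Ramdas and Manole (2023). Qin et al. (2024) and Gasparin et al. (2025) study merging through p-values. Huang et al. (2026) learn voting weights for sets of a common level and study how the randomization affects their shape. Their weights sum to one, so their benchmark is the best single set. To our knowledge, no earlier procedure competes with all merging rules.

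Several of our ingredients are known. Lemma 1 is a finite version of Proposition 4.1 of Vovk et al. (2022), and a similar linear program appears in arXiv:2612.38767. Convex surrogates for one-sided error constraints are used by Rigollet and Tong (2011) and Kanade and Thaler (2014). The test covariate enters the size objective in the full conformal methods of Liang et al. (2024) and Xu et al. (2025). There the symmetry gives coverage, whereas here it also gives efficiency. The Pólya urn description of conformal ranks is in Gazin et al. (2024), and the decoupling step in Lemma 3 is an instance of the comparison principle of Shao (2000).

### 1.2 Organization and Notation

**Organization.** Section 2 develops the method and its guarantees. Section 3 gives the statistical and computational limits, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** We write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$ and $\mathbf R=(R_1,\dots,R_K)$. The label space $\mathcal Y$ carries a σ-finite measure $dy$, such as Lebesgue or counting measure, and $|C|$ is the measure of $C$. The $j$th largest of $S_k(Z_1),\dots,S_k(Z_n)$ is $S_{k,(j)}$. Ties are allowed.

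## 2 Aggregation via Fractional α-Allocation

### 2.1 Oracle Merging Rule

**Definition 1 (Merging rule).** A merging rule is a function $\phi:[N]^K\to[0,1]$. It produces a random set that omits each label $y$ with probability $\phi(\mathbf R(x,y))$. The rule has *level* $\beta$ if $\mathbb E\phi(\mathbf R)\le\beta$ for every random vector $\mathbf R\in[N]^K$ satisfying $\mathbb P(R_k\le j)\le j/N$ for all $k,j$. The class of these rules is $\Phi_\beta$.

Thus $\Phi_\beta$ consists of all rules whose validity follows from that of the individual conformal predictors. It contains score selection, every Bonferroni allocation of $\beta$, majority vote among sets of level $\beta/2$, every p-merging function thresholded at $\beta$, and their randomized versions. Our benchmark is
$$
\mathcal L^*_\beta=\inf_{\phi\in\Phi_\beta}\ \mathbb E\Big[\int\{1-\phi(\mathbf R(X_{n+1},y))\}\,dy\ \Big|\ \mathcal D\Big].
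$$
This is the expected size obtained by an oracle that knows both $P$ and $\mathcal D$.

The fractional allocations form the polytope
$$
\mathcal W_\beta=\Big\{\mathbf w\in[0,\infty)^{K\times N}:\ \sum_{k,j}jw_{kj}\le\beta N,\quad\sum_jw_{kj}\le1\text{ for all }k\Big\}.
$$
Put $G_{\mathbf w}(\mathbf r)=\sum_{k,j}w_{kj}\mathbb 1\{r_k\le j\}$, and abbreviate $G_{\mathbf w}(\mathbf R(x,y))$ to $G_{\mathbf w}(x,y)$.

**Lemma 1.** If $\mathbf w\in\mathcal W_\beta$, then $\min(1,G_{\mathbf w})\in\Phi_\beta$. Conversely, every $\phi\in\Phi_\beta$ satisfies $\phi\le\min(1,G_{\mathbf w})$ for some $\mathbf w\in\mathcal W_\beta$.

Consequently
$$
\mathcal L^*_\beta=\inf_{\mathbf w\in\mathcal W_\beta}\mathbb E[\ell(\mathbf w;X_{n+1})\mid\mathcal D],\qquad \ell(\mathbf w;x)=\int(1-G_{\mathbf w}(x,y))_+\,dy,\tag{3}
$$
and $\ell$ is convex in $\mathbf w$. The following population example shows that the gain over intersections can be unbounded.

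**Example 1.** Let $Y=0$, $\alpha<1/2$ and $S_k=|y-\mu_k(x)|$ for $k\in[4]$. With probability $1-2\alpha$, the four predictions are a uniform permutation of $(1,1,-1,-1)$. For each $k$, with probability $\alpha/2$, we have $\mu_k=10$ and the other predictions are $(1,1,-1)$.

Each interval $[\mu_k-1,\mu_k+1]$ has miscoverage $\alpha/2$, so weights $1/2$ consume the budget $\alpha$. Every $y\ne0$ lies outside at least two intervals, so the merged set has size $0$. In contrast, an intersection $\bigcap_k\{S_k\le q_k\}$ with coverage at least $1-\alpha$ has all $q_k\ge1$ and at most two $q_k<10$. Its expected size is therefore at least $2(1-2\alpha)/3$.

### 2.2 Coverage after Data-Driven Merging

For an integer $m\ge1$, define
$$
\kappa_m=\frac{N/m}{\log(1+N/m)},\qquad\text{so that}\qquad1\le\kappa_m\le1+\frac N{2m}.
$$

**Theorem 1 (Simultaneous validity).** For every $P$, all scores, all $n,m,K\ge1$ and all $\beta\in(0,1)$:

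1. $\displaystyle\mathbb E\sup_{\phi\in\Phi_\beta}\frac1m\sum_{i=1}^m\phi(\mathbf R(Z_{n+i}))\le\beta+\kappa_m\Delta(\beta)$.
2. $\displaystyle\mathbb E\sup_{\phi\in\Phi_\beta}\mathbb E[\phi(\mathbf R(Z_{n+1}))\mid\mathcal D]\le\beta+\Delta(\beta)$.

Since $e^t-1-t\ge t^2/2$, we always have $\Delta(\beta)\le\sqrt{2\beta K/N}$. The two extreme regimes are
$$
\Delta(\beta)\sim\sqrt{\frac{2\beta K}N}\quad\text{if }\frac K{\beta N}\to0,\qquad\qquad\Delta(\beta)\sim\beta\log\frac K{\beta N}\quad\text{if }\frac K{\beta N}\to\infty .
$$
For $\kappa\ge1$, the equation $\beta+\kappa\Delta(\beta)=\alpha$ has a unique root. Indeed, its left side equals $(K/N)(1+\kappa t)/(e^t-1-t)$, which decreases from $\infty$ to $0$ in $t$. For $\alpha=0.1$ and $\kappa=1$, the root is about $0.096$, $0.087$, $0.067$ and $0.020$ when $K/N$ is $10^{-4}$, $10^{-3}$, $10^{-2}$ and $1$.

**Remark 1.** Restrict attention to rules $\min(1,G_{\mathbf w})$ with total weight $\sum_{k,j}w_{kj}\le s$, where $1\le s\le K$. Then Theorem 1 holds with $\Delta(\beta)$ replaced by $\sqrt{2\beta d/N}+d/N$, where $d=s\log(eK/s)$. This covers allocations supported on $s$ scores, and majority vote with $s=2$.

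### 2.3 FRAC-u: Finite-sample Optimality via Unlabeled Covariates

Suppose that, besides the test covariate $X_{n+1}$, we have unlabeled covariates $X_{n+2},\dots,X_{n+m}$. They may be other test points, or hold-out points whose labels are ignored. An even split of the hold-out data gives $m=N$ and $\kappa_m<1.45$.

Choose $\beta>0$ with $\beta+\kappa_m\Delta(\beta)\le\alpha$, and compute
$$
\widehat{\mathbf w}\in\arg\min_{\mathbf w\in\mathcal W_\beta}\frac1m\sum_{i=1}^m\ell(\mathbf w;X_{n+i}).\tag{4}
$$
Ties are broken by a measurable rule that ignores the order of the $m$ covariates. With an independent $U\sim\mathrm{Unif}(0,1)$, the FRAC-u set is
$$
\widehat C^{\mathrm u}=\{y:G_{\widehat{\mathbf w}}(X_{n+1},y)<U\}.\tag{5}
$$

**Theorem 2 (Validity and optimality of FRAC-u).** For every $P$, all scores and all $n,m,K\ge1$,
$$
\mathbb P(Y_{n+1}\in\widehat C^{\mathrm u})\ge1-\alpha\qquad\text{and}\qquad\mathbb E\big[|\widehat C^{\mathrm u}|\ \big|\ \mathcal D\big]\le\mathcal L^*_\beta\quad\text{almost surely.}
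$$
If $\mathcal Y$ and all sets $\{y:S_k(x,y)\le q\}$ are intervals, then (5) can be replaced by an interval with the same coverage and the same conditional expected size.

Sizes may be unbounded, and $K$ may exceed $n$. There is no remainder term because the test covariate enters (4) symmetrically. Its expected size is therefore the expected optimal value of the program. The whole cost of learning falls on coverage, which is bounded by a linear function of $\mathbf w$ and controlled by Theorem 1.

### 2.4 FRAC-e: Finite-sample Validity without Additional Data

FRAC-e uses the data exactly as COLA-e does. Let $\beta+\Delta(\beta)=\alpha$, minimize $\sum_{i\le n}\ell(\mathbf w;X_i)$ over $\mathcal W_\beta$, and define $\widehat C^{\mathrm e}$ by (5). One optimization then serves all future test points.

**Theorem 3.** FRAC-e satisfies $\mathbb P(Y_{n+1}\in\widehat C^{\mathrm e})\ge1-\alpha$. If $|\mathcal Y|=M<\infty$, then, for a universal constant $C$,
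$$
\mathbb E|\widehat C^{\mathrm e}|\le\mathbb E\mathcal L^*_\beta+CM\sqrt{K/n}.
$$

Both variants can also be compared with a population oracle at the full level $\alpha$. Let $\mathcal G$ be the class of functions $G=\sum_kg_k(S_k)$ with $g_k:\mathbb R\to[0,1]$ nondecreasing, and put
$$
\mathcal L^{\mathrm{pop}}_\alpha=\inf\Big\{\mathbb E\int(1-G(X_1,y))_+\,dy:\ G\in\mathcal G,\ \mathbb EG(Z_1)\le\alpha\Big\}.
$$
Taking the $g_k$ to be indicators shows that $\mathcal L^{\mathrm{pop}}_\alpha$ is at most the oracle size of Xu et al. (2025). In Example 1 it is zero, while theirs is positive.

**Corollary 1.** Suppose that $|\mathcal Y|=M<\infty$, and run FRAC-u with $\beta+\kappa_m\Delta(\beta)=\alpha$. Then, for a universal constant $C$,
$$
\mathbb E|\widehat C^{\mathrm u}|\le\mathcal L^{\mathrm{pop}}_\alpha+4\kappa_mM\sqrt{\frac K{\alpha N}},\qquad\mathbb E|\widehat C^{\mathrm e}|\le\mathcal L^{\mathrm{pop}}_\alpha+CM\sqrt{\frac K{\alpha n}}.
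$$

The corollary covers classification and bounded regression. It needs none of the continuity, Lipschitz or truncation assumptions in Theorem 2 of Xu et al. (2025).

### 2.5 Optimization by Linear Programming

For each covariate in (4), partition $\mathcal Y$ into cells on which $\mathbf R$ is constant. In classification the labels themselves are cells. If each sublevel set is a union of at most $p$ intervals, then $2pKn+1$ cells suffice, up to null sets. Let cell $c$ have measure $a_c$ and rank vector $\mathbf r_c$. Then (4) is the linear program
$$
\min_{\mathbf w,\mathbf z}\ \sum_ca_cz_c\qquad\text{s.t.}\quad z_c\ge0,\quad z_c\ge1-G_{\mathbf w}(\mathbf r_c),\quad\mathbf w\in\mathcal W_\beta .
$$
A cell of infinite measure imposes $z_c=0$. If these constraints are infeasible, every objective value is infinite and we take $\widehat{\mathbf w}=\mathbf 0$. The program has polynomial size. Given rational cell measures and a rational $\beta$, its global optimum is therefore found in polynomial time. The same holds for FRAC-e.

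## 3 Limits of Level Allocation

### 3.1 Sharpness of the Coverage Cost

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $K\ge1/\delta$, $\beta N\ge1/\delta$ and $\beta+\Delta(\beta)\le\delta$. Let $Y$ be uniform on $\mathcal Y=[0,1)$ and independent of $X$. Then there are $K$ scores, depending only on $y$, such that
$$
\mathbb E\min_{\sum_kj_k\le\beta N}\Big|\bigcap_k\widehat C_{k,j_k}\Big|\le1-\beta-(1-\varepsilon)\Delta(\beta).\tag{6}
$$

For this distribution, the coverage of any procedure equals its expected size. This has two consequences.

First, COLA-e run at level $\beta$ attains the minimum in (6). By Theorem 1(2), its worst-case miscoverage is therefore $\beta+(1+o(1))\Delta(\beta)$ as $\delta\to0$. Optimizing over all merging rules thus costs asymptotically no more than optimizing over Bonferroni allocations.

Second, consider any procedure with coverage $1-\alpha$ that matches the best level-$\beta$ allocation, even only on average over $\mathcal D$. It must have $\alpha\ge\beta+(1-\varepsilon)\Delta(\beta)$. Hence the level in Theorem 2 is asymptotically optimal when $m/n\to\infty$. For $m\ge N$, its loss is optimal within a factor $1.45$.

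**Remark 2.** Theorem 1 of Xu et al. (2025) states a coverage deficit of $O(\sqrt{\log(Kn)/n})$ for COLA-e. This cannot hold uniformly in $K$.

Fix $\alpha$, take $K=n^2$, and split the binary digits of a uniform $Y$ into $K$ independent uniform scores. Each event $S_{k,(1)}\le n^{-1/(2n)}$ has probability $n^{-1/2}$, so at least $N$ of them occur with probability tending to one. Giving level $1/N$ to $\lfloor\alpha N\rfloor$ of these scores yields an intersection of size at most $n^{-\lfloor\alpha N\rfloor/(2n)}$. The coverage of COLA-e therefore tends to zero.

The step that fails is the multivariate inequality $\mathbb P(\sup|F_n-F|>u)\le K(n+1)e^{-2nu^2}$, quoted from Naaman (2021). In this example, at the vector of coordinatewise sample maxima, $F_n=1$ while $F\to0$ in probability.

### 3.2 Computational Hardness

**Theorem 5.**

1. Fix a rational $\alpha\in(0,1)$. For residual scores $|y-\mu_k(x)|$ with $\mu_k(x)\in\{-1,1\}$, it is NP-hard to distinguish data sets on which (1) has value $0$ from those on which its value exceeds $1/2$.
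2. Consider two labels and $K$ scores with values in $\{0,1\}$. Suppose that an algorithm with sample access to $P$ runs in time $\mathrm{poly}(K,1/\alpha,1/\varepsilon)$. Suppose also that, for every $P$, it returns a set with coverage at least $1-\alpha$ and expected size at most
$$
\varepsilon+\min\Big\{\mathbb E|C_{\mathbf q}(X)|:\ \mathbb P(Y\in C_{\mathbf q}(X))\ge1-\alpha\Big\},\qquad C_{\mathbf q}(x)=\bigcap_k\{y:S_k(x,y)\le q_k\}.
$$
Then conjunctions are agnostically learnable in polynomial time.

By part 1, no polynomial-time algorithm approximates (1) within any factor unless P = NP. FRAC avoids this barrier because its output need not be an intersection.

Part 2 allows arbitrary output sets. Its conclusion would make DNF formulas learnable in polynomial time (Kearns et al., 1994), which is impossible under the random-SAT hypothesis of Daniely and Shalev-Shwartz (2016). Under that hypothesis, the benchmark in Corollary 1 cannot be enlarged to include all jointly calibrated intersections while keeping polynomial time.

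## 4 Conclusion and Future Work

Fractional allocation matches all merging rules that are valid under arbitrary dependence, with finite-sample coverage and in polynomial time. Its cost in confidence level is given by (2) and is asymptotically unavoidable.

The results leave three things open. The sharp constant is established only for small $\alpha$ and large $K$ and $\beta N$, and we do not know the best factor in place of $\kappa_m$ when $m\asymp n$. The correction is a worst-case one and is substantial unless $K\ll\alpha n$, so a version that adapts to favorable distributions would be useful. Finally, we have not evaluated the method empirically.

---

# Supplementary Material

## A Technical Proofs

Throughout, $b=\beta N$, and $0=\Gamma_0<\Gamma_1<\cdots$ are the arrival times of a unit-rate Poisson process.

### A.1 Proof of Lemma 1

The first claim follows from $\mathbb EG_{\mathbf w}(\mathbf R)\le\sum_{k,j}w_{kj}j/N\le\beta$.

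For the converse, maximize $\sum_{\mathbf r}Q(\mathbf r)\phi(\mathbf r)$ over $Q\ge0$, subject to $Q\{r_k\le j\}\le j/N$ for all $k\in[K]$ and $j\in[N]$. A feasible $Q$ has mass at most one. Placing the missing mass at $(N,\dots,N)$ preserves feasibility and does not lower the objective. The optimal value is thus at most $\beta$.

Linear programming duality gives $\mathbf v\ge0$ with $G_{\mathbf v}\ge\phi$ and $\sum_{k,j}jv_{kj}\le b$. Define $\mathbf w\ge0$ through its tail sums,
$$
\sum_{j\ge r}w_{kj}=\min\Big(1,\sum_{j\ge r}v_{kj}\Big).
$$
Then $\min(1,G_{\mathbf w})=\min(1,G_{\mathbf v})\ge\phi$. Since $\sum_jjw_{kj}=\sum_r\sum_{j\ge r}w_{kj}$, the budget has not increased, and $\mathbf w\in\mathcal W_\beta$. ∎

### A.2 Proof of Theorem 1

For $t>0$, put
$$
\sigma=e^{-t},\qquad\theta=1-\sigma,\qquad\lambda=t/\theta\in(1,1+t],\qquad\nu=(e^t-1-t)^{-1}\le2/t^2 .
$$
Let $W=\max_{j\ge0}(\Gamma_j-\lambda j)$, and let $J$ be the almost surely unique maximizer. We use two lemmas, proved at the end of this subsection.

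**Lemma 2.** For $u\ge0$, $\mathbb P(W>u)=\sigma e^{-\theta u}$. Moreover,
$$
\mathbb EJ=\nu,\qquad(\lambda-1)\nu+\mathbb EW=t\nu,\qquad\mathbb EW^2\le2\nu,\qquad\mathbb EJ^2\le\nu(1+2/t)^2+2\nu^2 .
$$

**Lemma 3.** Let $\kappa=\kappa_m$ and $\lambda'=1+\kappa(\lambda-1)$, and define
$$
A_{kj}=\frac Nm\#\{i\in[m]:R_k(Z_{n+i})\le j\},\qquad V_k=\max_{0\le j\le N}(A_{kj}-\lambda'j).
$$
Then $\mathbb Ef(V_k)\le\mathbb Ef(\kappa W)$ for every nondecreasing, convex, Lipschitz function $f$.

*Proof of Theorem 1.* For $\mathbf w\in\mathcal W_\beta$,
$$
\frac Nm\sum_{i=1}^mG_{\mathbf w}(Z_{n+i})=\sum_{k,j}w_{kj}A_{kj}\le\lambda'b+\sum_k\Big(\sum_jw_{kj}\Big)V_k .\tag{7}
$$
Since $V_k\ge0$, the right side is at most $\lambda'b+\sum_kV_k$, which does not depend on $\mathbf w$. Take $t$ as in (2), so that $b=K\nu$. By Lemmas 3 and 2,
$$
\lambda'b+\sum_k\mathbb EV_k\le b+\kappa K\{(\lambda-1)\nu+\mathbb EW\}=b+\kappa bt .
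$$
Dividing by $N$ and applying Lemma 1 proves part 1.

Now let $m\to\infty$. Then $\kappa_m\to1$, and the empirical law of the vectors $\mathbf R(Z_{n+i})$ on the finite set $[N]^K$ converges almost surely to their conditional law given $\mathcal D$. Bounded convergence gives part 2. ∎

*Proof of Remark 1.* Choose $t$ with $e^t-1-t=d/b$, and let $u=\theta^{-1}\log(K/s)$. The last sum in (7) is at most $s\kappa u+\sum_k(V_k-\kappa u)_+$. By the two lemmas, the mean of this bound is at most
$$
\kappa\big(su+K\sigma e^{-\theta u}/\theta\big)\le\kappa d/\theta .
$$
Finally, $(\lambda-1)b+d/\theta=b(e^t-1)=bt+d\le\sqrt{2bd}+d$. The rest of the proof is unchanged. ∎

*Proof of Lemma 2.* Let $\Pi$ be the counting process of the $\Gamma_j$. The first record time of the walk $\Gamma_j-\lambda j$ is
$$
\tau=\min\{j\ge1:\Gamma_j>\lambda j\}=\min\{j\ge1:\Pi(\lambda j)-j=-1\}.
$$
We use three standard facts about branching processes (van der Hofstad, 2017, Chapter 3).

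- This hitting time has the law of the total progeny of a branching process with Poisson$(\lambda)$ offspring.
- The extinction probability is the root in $(0,1)$ of $z=e^{-\lambda(1-z)}$, which here is $\sigma$.
- Given extinction, the offspring law is Poisson$(\mu)$ with $\mu=\lambda\sigma$. The total progeny then has mean $(1-\mu)^{-1}$ and second moment $(1-\mu)^{-3}$.

In our case $\mu=t/(e^t-1)$, so $(1-\mu)^{-1}=(e^t-1)\nu=1+t\nu$. By lack of memory, the overshoot $\Gamma_\tau-\lambda\tau$ is standard exponential given $\tau<\infty$.

The walk restarts at each record, so the number $L$ of records satisfies $\mathbb P(L\ge l)=\sigma^l$. Thus $\mathbb EL=1/(e^t-1)$ and $\mathbb EL(L-1)=2(\mathbb EL)^2$. Given $L$, the variable $W$ is a sum of $L$ independent standard exponentials, and $J$ is a sum of $L$ independent copies of $\tau$ conditioned to be finite. This yields the law of $W$, together with
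$$
\mathbb EW=\frac1{e^t-1},\qquad\mathbb EW^2=\frac2{e^t-2+e^{-t}}\le2\nu,\qquad\mathbb EJ=\nu,\qquad\mathbb EJ^2=\nu(1+t\nu)^2+2\nu^2 .
$$
To finish, note that $t\nu\le2/t$ and
$$
\lambda\nu+\mathbb EW=\nu\,\frac{te^t+e^t-1-t}{e^t-1}=\nu(1+t).\qquad∎
$$

*Proof of Lemma 3.* Fix $k$ and break score ties with independent uniform marks. This can only lower the ranks, so it can only increase $V_k$. Let $\xi_j$ be the number of points $Z_{n+i}$ with rank $j$. All interleavings of the $n$ calibration scores with the $m$ other scores are equally likely. Hence $(\xi_1,\dots,\xi_N)$ is uniform on the nonnegative integer vectors with sum $m$.

Put $\rho=m/N$ and $\zeta_j=\xi_j/\rho-\lambda'$. Let $E$ be an independent standard exponential, and write $\preceq$ for convex order.

*Step 1: one increment.* The variable $\xi_1$ has the mixed binomial law $\mathrm{Bin}(m,B)$ with $B=\Gamma_1/\Gamma_N$. We have $\mathrm{Bin}(m,p)\preceq\mathrm{Poi}(mp)$ and $mB=\mathbb E[\rho\Gamma_1\mid B]$. Also, $u\mapsto\mathbb Eh(\mathrm{Poi}(u))$ is convex whenever $h$ is convex. Therefore $\xi_1\preceq\mathrm{Poi}(\rho\Gamma_1)$.

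The last variable is geometric with mean $\rho$. It has the law of $\lfloor E/c\rfloor$, where $c=\log(1+1/\rho)$. The integer and fractional parts of $E/c$ are independent, so Jensen's inequality gives $\lfloor E/c\rfloor\preceq E/c-(1/c-\rho)$. Since $\kappa=1/(\rho c)$, we obtain
$$
\zeta_1\preceq\kappa(E-\lambda).\tag{8}
$$

*Step 2: induction.* Let $T_l=\max_{0\le j\le l}\sum_{i\le j}\zeta_i$. We show that $\mathbb Ef(T_l)\le\mathbb Ef(\kappa W)$ for all $l\le N$ and all $f$ as in the lemma. This is clear for $l=0$.

For $l\ge1$, write $T_l=(\zeta_1+T')_+$. Here $T'$ is a nondecreasing function of $(\xi_2,\dots,\xi_l)$ and has the law of $T_{l-1}$. Given $\xi_1=a$, the vector $(\xi_2,\dots,\xi_N)$ has the law of the counts after $m-a$ draws from a Pólya urn that starts with one ball of each color. So $T'$ is stochastically nonincreasing in $a$.

Put $h(z)=f(z_+)$, which is nondecreasing, convex and Lipschitz, and define
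$$
u(a,a')=\mathbb E[h(a/\rho-\lambda'+T')\mid\xi_1=a'].
$$
For $a>a'$, the difference $h(a/\rho-\lambda'+v)-h(a'/\rho-\lambda'+v)$ is nondecreasing in $v$. Hence
$$
u(a,a)+u(a',a')\le u(a,a')+u(a',a).
$$
Average this over two independent copies of $\xi_1$. The result is $\mathbb Eh(\zeta_1+T')\le\mathbb Eh(\tilde\zeta+T')$, where $\tilde\zeta$ is a copy of $\zeta_1$ independent of $T'$. By (8) and then the induction hypothesis,
$$
\mathbb Ef(T_l)\le\mathbb Eh\big(\kappa(E-\lambda)+T'\big)\le\mathbb Eh\big(\kappa(E-\lambda+W)\big)=\mathbb Ef(\kappa W).
$$
The last equality holds because $(E-\lambda+W)_+$ has the law of $W$. Taking $l=N$ completes the proof. ∎

### A.3 Proof of Theorem 2

The objective in (4) is lower semicontinuous on a compact set, so a minimizer exists. Given $\mathcal D$, the points $Z_{n+1},\dots,Z_{n+m}$ are exchangeable, and $\widehat{\mathbf w}$ is a symmetric function of them. By Lemma 1 and Theorem 1(1),
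$$
\mathbb P(Y_{n+1}\notin\widehat C^{\mathrm u})=\mathbb E\,\frac1m\sum_{i=1}^m\min\{1,G_{\widehat{\mathbf w}}(Z_{n+i})\}\le\beta+\kappa_m\Delta(\beta)\le\alpha .
$$
The same symmetry, Tonelli's theorem and (3) give
$$
\mathbb E\big[|\widehat C^{\mathrm u}|\mid\mathcal D\big]=\mathbb E\Big[\frac1m\sum_{i=1}^m\ell(\widehat{\mathbf w};X_{n+i})\Bigm|\mathcal D\Big]\le\inf_{\mathbf w\in\mathcal W_\beta}\mathbb E\Big[\frac1m\sum_{i=1}^m\ell(\mathbf w;X_{n+i})\Bigm|\mathcal D\Big]=\mathcal L^*_\beta .
$$

In the interval case, write $G_{\widehat{\mathbf w}}(X_{n+1},y)=G^-(y)+G^+(y)$. Here $G^-(y)$ is the weight of the intervals $\widehat C_{k,j}(X_{n+1})$ that are empty or lie entirely above $y$. The term $G^+(y)$ is the weight of the nonempty ones that lie entirely below $y$. Then $G^-$ is nonincreasing and $G^+$ is nondecreasing, so
$$
\{y:G^-(y)<U<1-G^+(y)\}
$$
is an interval. It contains each $y$ with probability $(1-G_{\widehat{\mathbf w}}(X_{n+1},y))_+$, as (5) does. Coverage and expected size depend only on these probabilities. ∎

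### A.4 Proof of Theorem 3

The weights of FRAC-e are a function of $\mathcal D$, so coverage follows from Theorem 1(2).

Every $G_{\mathbf w}$ belongs to the fixed class $\mathcal G_0\subset\mathcal G$ in which the $g_k$ are left-continuous step functions. Suprema over $\mathcal G_0$ reduce to countable suprema, so they are measurable. By (3) and the usual bound for empirical minimizers,
$$
\mathbb E|\widehat C^{\mathrm e}|-\mathbb E\mathcal L^*_\beta\le2\int\mathbb E\sup_{G\in\mathcal G_0}\Big|\frac1n\sum_{i=1}^n(1-G(X_i,y))_+-\mathbb E(1-G(X_1,y))_+\Big|\,dy .
$$

Fix $y$. We have $(1-G)_+=\psi(e^{-G})$, where $\psi(u)=(1+\log u)_+$ is $e$-Lipschitz and $\psi(0)=0$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the integrand by $4e$ times the Rademacher average of $\{e^{-G(\cdot,y)\,}:G\in\mathcal G_0\}$. Moreover,
$$
e^{-G}=\int_{[0,1]^K}\prod_k\mathbb 1\{u_k\le e^{-g_k(S_k)}\}\,d\mathbf u .
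$$
Thus $e^{-G}$ is a mixture of indicators of products of lower half-lines in score space. These sets have VC dimension at most $K$, so their Rademacher average is at most a universal constant times $\sqrt{K/n}$ (Vershynin, 2018, Section 8.3). Taking mixtures does not increase it. Integrating over $y$ finishes the proof. ∎

### A.5 Proof of Corollary 1

Let $\beta+\kappa\Delta(\beta)=\alpha$ with $\kappa\ge1$, and put $\eta=\sqrt{K/(\alpha N)}$. By Theorems 2 and 3, it suffices to prove
$$
\mathbb E\mathcal L^*_\beta\le\mathcal L^{\mathrm{pop}}_\alpha+4\kappa M\eta .
$$
This is trivial if $\eta>1$, so assume $\eta\le1$.

Take $G=\sum_kg_k(S_k)\in\mathcal G$ with $\mathbb EG(Z_1)\le\alpha$. Define $\mathbf w\ge0$ by $\sum_{j\ge1}w_{kj}=1$ and $\sum_{j\ge r}w_{kj}=g_k(S_{k,(r-1)})$ for $2\le r\le N$. If $R_k=r\ge2$, then $S_k\le S_{k,(r-1)}$. Hence $G_{\mathbf w}\ge G$. The budget that $\mathbf w$ consumes is
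$$
B=\frac1N\sum_{k,j}jw_{kj}=\frac1N\Big(K+\sum_{i=1}^nG(Z_i)\Big).
$$
With $c=\min(1,\beta/B)$, we have $c\mathbf w\in\mathcal W_\beta$ and
$$
(1-cG_{\mathbf w})_+\le(1-G)_++(1-c),\qquad1-c\le\frac{\alpha-\beta}\alpha+\frac{(B-\alpha)_+}\alpha .
$$
Since $0\le G\le K$, we have $\mathbb EB\le\alpha+K/N$ and $\operatorname{Var}B\le K\alpha/N$. Also $\alpha-\beta\le\kappa\sqrt{2\alpha K/N}$. Therefore
$$
\mathbb E(1-c)\le\sqrt2\,\kappa\eta+\eta^2+\eta\le4\kappa\eta .
$$
Insert $c\mathbf w$ in (3), take expectations, and take the infimum over $G$. ∎

### A.6 Proof of Theorem 4

Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of parameters with $K\to\infty$, $b\to\infty$ and $\beta(1+t)\to0$ along which no scores satisfy (6). Passing to a subsequence, either $\inf t>0$ or $t\to0$.

If $t\le1$, then $K=b(e^t-1-t)\le bt^2$. If $t\ge1$, then $b\le bt^2$. So $bt^2\to\infty$ in every case, that is, $\sqrt b=o(bt)$. Put $\eta=\varepsilon/2$.

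*Step 1: an allocation.* Let $(\Gamma_{k,j})_j$, $k\in[K]$, be the arrival times of independent unit-rate Poisson processes, and define $(W_k,J_k)$ as in Lemma 2. Let $K'=\lfloor(1-\eta)K\rfloor$ and $j_k=J_k$ for $k\le K'$. Put
$$
H=\sum_{k\le K'}j_k,\qquad T=\sum_{k\le K'}(\Gamma_{k,j_k}-j_k).
$$
By Lemma 2 and $K\nu=b$,
$$
\operatorname{Var}H\le b(1+2/t)^2+2b^2/K=o(b^2),\qquad\operatorname{Var}\sum_{k\le K'}W_k\le2b=o(b^2t^2).
$$
Also $T=(\lambda-1)H+\sum_{k\le K'}W_k$ has mean $K't\nu$, and $\lambda-1\le t$. Chebyshev's inequality gives
$$
\mathbb P(H\le b)\to1,\qquad T=(1-\eta+o_p(1))\,bt.\tag{9}
$$

On the event $H\le b$, set $j_K=\lfloor b\rfloor-H$ and $j_k=0$ for $K'<k<K$. This allocation is feasible. Since $j_K$ is independent of the $K$th process, $\Gamma_{K,j_K}=j_K+O_p(\sqrt b)$. Thus (9) implies
$$
\sum_k\Gamma_{k,j_k}=b+(1-\eta+o_p(1))\,bt.\tag{10}
$$

Let $D$ be one minus the minimum in (6). The next two steps construct scores for which
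$$
D\ge\beta+(1-\eta-o_p(1))\,\beta t.\tag{11}
$$

*Step 2: the case $\inf t>0$.* Split the binary digits of $y$ so that $S_1(Y),\dots,S_K(Y)$ are independent and uniform. Rényi's representation of exponential order statistics provides independent unit-rate processes such that, for $1\le j\le n$,
$$
-\log S_{k,(j)}=\sum_{i\le j}\frac{\Gamma_{k,i}-\Gamma_{k,i-1}}{N-i}\ge\frac{\Gamma_{k,j}}N .
$$
The intersection from Step 1 has size $\prod_{k:j_k\ge1}S_{k,(j_k)}\le e^{-x}$, where $x=\sum_k\Gamma_{k,j_k}/N$. Hence $D\ge x-x^2/2$. Since $\beta(1+t)\to0$ and $\inf t>0$, (10) gives $x^2=o_p(\beta t)$. This proves (11).

*Step 3: the case $t\to0$.* Put $a_k=(k-1)/(2K)$ and $S_k(y)=-((y-a_k)\bmod1)$. The complement of $\widehat C_{k,j}$ is the circular arc from $a_k$ to the $j$th sample point after it. Let $I_k=[a_k,a_{k+1})$ for $k<K$, and let $I_K=[a_K,1)$.

Put $n'=N+K^{1/4}\sqrt N$. Extend $Y_1,\dots,Y_n$ by auxiliary uniform variables, and keep an independent Poisson$(n')$ number of initial terms. These form a Poisson process of intensity $n'$, which contains the sample with probability tending to one.

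Restrict this process to $I_k$, measure distance from $a_k$, rescale by $n'$, and extend independently beyond the end of $I_k$. This gives independent unit-rate processes $(\Gamma_{k,j})_j$. When the Poisson process contains the sample, the complement of $\widehat C_{k,j}$ covers a part of $I_k$ of length at least $\min(\Gamma_{k,j}/n',|I_k|)$.

Modify Step 1 by resetting $j_k$ to zero whenever $k\le K'$ and $\Gamma_{k,J_k}>n'/(2K)$. This can only lower $H$. By the Cauchy–Schwarz inequality, it lowers $T$ by a nonnegative amount with mean at most
$$
K\,\|(\lambda-1)J+W\|_2\ \mathbb P\big(\Gamma_J>n'/(2K)\big)^{1/2}.
$$
By Lemma 2, the norm is $O(1/t)$ and $\mathbb E\Gamma_J=\nu(1+t)$. Markov's inequality bounds the probability by $2\beta(1+t)\to0$. As $K/t\le bt$, the loss in $T$ is $o_p(bt)$. So (9) still holds, and so does (10) once $j_K$ is recomputed.

Also $\Gamma_{K,j_K}\le n'/2\le n'|I_K|$ with probability tending to one, because $b/n'\to0$. The sets $I_k$ are disjoint, so $D\ge\sum_k\Gamma_{k,j_k}/n'$ with probability tending to one. Finally, $t\ge\sqrt{K/N}$ gives
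$$
N/n'\ge1-K^{1/4}/\sqrt N=1-o(t).
$$
Together with (10), this proves (11).

*Step 4: expectations.* In both cases, giving the whole budget to one score shows that $D$ is bounded below by a $\mathrm{Beta}(\lfloor b\rfloor,N-\lfloor b\rfloor)$ variable. Therefore
$$
\mathbb E(\beta-D)_+\le(1+\sqrt b)/N=o(\beta t).
$$
By (11), $\mathbb E(D-\beta)_+\ge(1-\eta-o(1))\beta t$. Hence $\mathbb ED\ge\beta+(1-\varepsilon)\beta t$ eventually, which is a contradiction. ∎

### A.7 Proof of Theorem 5

*Part 1.* We use the following result of Feige (1998, Theorem 5.3 and its proof). Given subsets $T_1,\dots,T_{K-1}$ of $[p]$ and an integer $h$, it is NP-hard to distinguish these two cases:

- some $h$ of the sets cover $[p]$;
- every $h$ of the sets cover at most a fraction $1-1/e+0.01$ of $[p]$.

We may assume $h\ge30$, since smaller instances are solved by enumeration. In the second case, any $h+1$ sets cover at most a fraction $(1+1/h)(1-1/e+0.01)<2/3$. To see this, delete the set that covers the fewest points on its own. Add the set $T_K=\varnothing$.

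The covariate space is $[p]\cup\{x_0\}$. For $x\in[p]$, let $\mu_k(x)=1$ if $x\in T_k$, and $\mu_k(x)=-1$ otherwise. Let $\mu_k(x_0)=1$ for $k<K$, and $\mu_K(x_0)=-1$.

Write $\alpha=u/v$ with positive integers $u,v$, and put $c=up$. The data consist of $v(h+1)-u$ copies of $(x,0)$ for each $x\in[p]$, and $c-1$ copies of $(x_0,4)$. Then $N=v(h+1)p$ and $\alpha N=(h+1)c$.

For each score, $c-1$ of the observed values are at least $3$ and the others equal $1$. Call $k$ *active* if $j_k\ge c$. The set of an active score is $[0,2]$ or $[-2,0]$, according to the sign of $\mu_k(x)$. The set of an inactive score contains $[-2,2]$. The budget allows any $h+1$ scores to be active, and no more.

If a cover exists, activate it together with score $K$. Every intersection is then $\{0\}$, and (1) has value $0$. In the second case, whichever scores are active, they all predict $-1$ on at least a third of $[p]$. The value of (1) is then at least $\frac23\{1-\alpha/(h+1)\}>\frac12$.

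*Part 2.* Let $(X,T)$ have any law on $\{0,1\}^d\times\{0,1\}$, and let $\mathrm{opt}$ be the least error of a conjunction in predicting $T$. Let $Y$ be $T$ multiplied by an independent fair bit. For each of the $K=2d$ literals, define
$$
S_k(x,y)=\mathbb 1\{y=1\text{ and literal }k\text{ is false at }x\}.
$$
Each conjunction corresponds to an intersection $C_{\mathbf q}$ that always contains the label $0$, and contains the label $1$ exactly when the conjunction holds.

For any set-valued map $C$, put $g(x)=\mathbb 1\{1\in C(x)\}$. Since $\mathbb P(Y=0\mid X)\ge1/2$,
$$
\mathbb E|C(X)|+4\,\mathbb P(Y\notin C(X))\ \ge\ 1+\mathbb P(g=1)+2\,\mathbb P(T=1,g=0)\ =\ 1+\mathbb P(T=1)+\mathbb P(g\ne T).
$$
Equality holds if $C$ always contains $0$.

Let $\varepsilon\le1/4$, and run the assumed algorithm for each multiple $\alpha$ of $\varepsilon$ in $(0,3/4]$. The set of the best conjunction has some miscoverage $a\le1/2$, and one run has $a<\alpha\le a+\varepsilon$. Apply the display to the output of that run and to the best conjunction. It follows that the resulting classifier $g$ has expected error at most $\mathrm{opt}+5\varepsilon$.

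Once the sample and the random bits are fixed, $g$ can be evaluated in polynomial time. By Markov's inequality, its error is at most $\mathrm{opt}+6\varepsilon$ with probability at least $\varepsilon/2$. Repeat each run $O(\varepsilon^{-1}\log(1/\delta))$ times, and choose among the classifiers on a fresh validation sample of polynomial size. The chosen classifier has error at most $\mathrm{opt}+7\varepsilon$ with probability at least $1-\delta$. ∎
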